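# Prediction balls in metric spaces without sample splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction balls for responses in a metric space are usually built by fitting the center on one sample and the radius on another. This paper asks by what factor the radius must be enlarged when one sample does both jobs. For the empirical Fréchet mean, the critical factor is $1$ under nonpositive curvature and $3$ in general metric spaces. Our main result is that it is exactly $\sqrt3$ in the Wasserstein space over $\mathbb R^q$, $q\ge3$. Any larger factor gives asymptotically valid coverage, uniformly over all laws and all estimators of the center. With the factor $\sqrt3$, the ball around the empirical barycenter can have arbitrarily small coverage at every sample size. We also find the sharp bounds on the ratio of out-of-sample to in-sample mean squared error. They are $(n+1)/(n-1)$ under nonpositive curvature, $(3n-1)/(n-1)$ under nonnegative curvature, and $9$ in general.

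## 1 Introduction

### 1.1 Motivation and goal

Lugosi and Matabuena (2024) predict a response in a metric space by a ball around its estimated Fréchet mean. They estimate the center and the radius from disjoint parts of the data. This is costly in small studies, such as their handwriting example with fifteen controls.

It is tempting to read the radius from the residuals of the observations that produced the center. In Euclidean space this needs only a correction of order $1/n$, whatever the dimension. One might expect the same of any mean. In a curved space, however, computing a mean can involve matching the observations to each other, and the matching can fit noise.

Our goal is to determine how much a Fréchet mean can overfit, and hence what omitting the split costs.

### 1.2 Notation and problem definition

Let $(\mathcal Y,d)$ be a separable metric space with closed balls $\mathcal B(c,r)$. Let $n\ge2$, and let $Y_1,\dots,Y_n$ and $Y=Y_{n+1}$ be i.i.d. with law $P$. Predictors are added in Section 2.5. The empirical Fréchet mean is
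$$\widetilde m\in\operatorname*{argmin}_{z\in\mathcal Y}\sum_{i=1}^n d^2(Y_i,z).$$
Whenever it appears, we assume that it exists and that ties are resolved by a measurable, permutation-invariant rule.

Write $R_k(c)$ for the $k$th smallest of $d(Y_1,c),\dots,d(Y_n,c)$, with $R_{n+1}(c)=\infty$. We fix $\alpha\in(0,1/2)$.

**Definition 1.** The *critical factor* of a class of spaces is the infimum of the numbers $\lambda\ge1$ such that, with $k=\lceil(1-\alpha)(n+1)\rceil$,
$$\liminf_{n\to\infty}\ \inf_{\mathcal Y,P}\ \mathbb P\big(Y\in\mathcal B(\widetilde m,\lambda R_k(\widetilde m))\big)\ge1-\alpha .$$

Spaces with a curvature bound are taken to be complete and geodesic, with curvature in the sense of Alexandrov.

**Example 1.** *Hadamard spaces* have globally nonpositive curvature. They include closed convex subsets of Hilbert spaces, and therefore graph Laplacians with the Frobenius distance and the Wasserstein space $\mathcal W_2(\mathbb R)$.

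**Example 2.** The Wasserstein space $\mathcal W_2(\mathbb R^q)$ consists of the laws on $\mathbb R^q$ with finite second moment. Its metric is given by $d^2(\mu,\nu)=\min\mathbb E|U-Z|^2$, over couplings with $U\sim\mu$ and $Z\sim\nu$. It has nonnegative curvature. Its empirical Fréchet means exist and are called barycenters (Agueh and Carlier, 2011).

**Example 3.** A *Hilbert quotient* is the space of orbits of a group $G$ of isometries of a real separable Hilbert space. The distance is $\inf_{g\in G}\|u-gv\|$, and orbits at distance zero are identified. Examples are landmark configurations modulo rotation, unlabelled networks and unlabelled point clouds.

### 1.3 Contributions

1. We prove that the critical factor of $\mathcal W_2(\mathbb R^q)$, $q\ge3$, is $\sqrt3$, and likewise for the class of Hilbert quotients. The upper bound is non-asymptotic, dimension-free and valid for every center (Theorem 3). The lower bound holds for the barycenter itself (Theorem 4).

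2. We find the best constant relating out-of-sample and in-sample mean squared error, for every $n$ and in three curvature regimes (Theorem 6).

3. We obtain the usual conformal guarantee from one fit and no split. The factor is $3$ in any space and $(n+1)/(n-1)$ in Hadamard spaces (Propositions 1 and 2).

4. We extend the guarantees for arbitrary centers to regression estimators trained on the full sample (Corollary 7).

### 1.4 Literature overview

#### 1.4.1 Uncertainty quantification

Conformal regions for random objects are developed by Lugosi and Matabuena (2024, 2025), Zhou and Müller (2025), and Qiu, Yao and Yu (2026). Full conformal prediction (Vovk et al., 2005) and the jackknife+ (Barber et al., 2021) avoid a split by refitting. Ndiaye (2022) avoids refitting for stable estimators, and Proposition 2 follows that idea.

Ashlagi et al. (2026) show that balls with a multiplicative margin above $3$ are learnable in every metric space. The same constant appears in the majority argument for robust estimation (see Hsu and Sabato, 2016). Proposition 1 is a version of this phenomenon with no remainder term. To go below $3$, we use the disambiguation lemma of Alon et al. (2021).

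#### 1.4.2 Statistical modeling in metric spaces

Finite-sample bounds for Fréchet means are known under upper curvature bounds (Escande, 2024; Rico and Schötz, 2026). For Wasserstein barycenters they are known under extendibility or regularity conditions (Le Gouic et al., 2023; Carlier et al., 2024). We impose no such conditions. Empirical minimizers are known to overfit some high-dimensional convex losses (Feldman, 2016), but there the loss is designed for the purpose.

We borrow two ideas from metric geometry. The first is Markov type (Ball, 1992). The random walk inequality we need is due to Zolotov (2018) for Wasserstein spaces and quotients by finite groups. The second is the use of long chains of atoms, by which Andoni, Naor and Neiman (2018) embed the square root of any finite metric almost isometrically in $\mathcal W_2(\mathbb R^3)$.

Such an embedding supplies artificial centers that overfit. It does not locate the barycenter, which minimizes over the whole space. Controlling the barycenter is the main step in Theorem 4.

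## 2 Mathematical models

We study the following procedure.

> **Algorithm 1 (prediction ball without splitting).** Given a rank $k\le n$ and a factor $\lambda\ge1$:
> 1. Compute a center $\widetilde c$ from $Y_1,\dots,Y_n$.
> 2. Compute $R_k(\widetilde c)$ from the same observations.
> 3. Return $\mathcal B(\widetilde c,\lambda R_k(\widetilde c))$.

Results for arbitrary centers also cover a Fréchet mean computed in a second metric.

### 2.1 General case

**Proposition 1.** *Let $(n+1)/2<k\le n$. With probability at least $k/(n+1)$,*
$$Y\in\mathcal B(c,3R_k(c))\quad\text{simultaneously for all }c\in\mathcal Y.$$

*Proof.* Let $D$ be the smallest diameter of $\{Y_i:i\in S\}$ over $k$-subsets $S$ of $[n+1]$. By exchangeability, with probability at least $k/(n+1)$ some minimizing $S$ contains $n+1$.

On this event, fix $c$ and a $k$-subset $T\subset[n]$ whose observations lie in $\mathcal B(c,R_k(c))$. Then $D\le2R_k(c)$. Since $2k>n+1$, there is $i\in S\cap T$. Hence $d(Y,c)\le D+d(Y_i,c)\le3R_k(c)$. ∎

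**Example 4.** Let $\mathsf I(N,n)$ be the bipartite graph that joins each $n$-subset $S$ of $[N]$ to its elements. Give its vertices the graph distance, and let $P$ be uniform on $[N]$. The $n+1$ observations are distinct with probability at least $1-\binom{n+1}2/N$.

In that case the unique Fréchet mean is the vertex $S=\{Y_1,\dots,Y_n\}$. All residuals equal $1$, while $d(Y,\widetilde m)=3$. Thus any $\lambda<3$ can give arbitrarily small coverage.

### 2.2 Nonpositively curved case

**Proposition 2.** *Let $\mathcal Y$ be a Hadamard space and $k\le n$. Then*
$$\mathbb P\Big(Y\in\mathcal B\big(\widetilde m,\tfrac{n+1}{n-1}R_k(\widetilde m)\big)\Big)\ge\frac k{n+1}.$$
*The same holds in any normed space if $\widetilde m$ is replaced by the arithmetic mean.*

*Proof.* Let $F_j(z)=\sum_{i\le j}d^2(Y_i,z)$, and let $m^+$ be the mean of all $n+1$ observations. Put $t=d(Y,\widetilde m)$, $u=d(Y,m^+)$ and $h=d(\widetilde m,m^+)$. The variance inequality (Sturm, 2003) gives
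$$F_n(m^+)\ge F_n(\widetilde m)+nh^2,\qquad F_{n+1}(\widetilde m)\ge F_{n+1}(m^+)+(n+1)h^2.\tag{1}$$
Adding them gives $t^2-u^2\ge(2n+1)h^2$. Since $u\ge|t-h|$,
$$h\le t/(n+1).\tag{2}$$
For arithmetic means, (2) is an identity.

By exchangeability, $u\le R_k(m^+)$ with probability at least $k/(n+1)$. On this event $t-h\le R_k(\widetilde m)+h$, and (2) gives the claim. ∎

**Remark 1.** For fifteen curves, with the pointwise mean as center and a supremum-norm band, a factor $8/7$ replaces the split.

### 2.3 Nonnegatively curved case

**Assumption 1.** One of the following holds.

1. $\mathcal Y$ is a subset of $\mathcal W_2(\mathbb R^q)$ or of a Hilbert quotient, and $A=3$.
2. $\mathcal Y$ is a subset of a space of nonnegative curvature, and $A=2+\sqrt3$.

For $\lambda>\sqrt A$, define
$$s=\Big\lceil\frac{\lambda^2+A}{\lambda^2-A}\Big\rceil,\qquad \Delta_n=s\,\ln(2n+1)\sqrt{3/n}.$$

**Theorem 3.** *Under Assumption 1, for every $\lambda>\sqrt A$, every law $P$, every estimator $\widetilde c$ and every $k\le n$,*
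$$\mathbb P\big(Y\in\mathcal B(\widetilde c,\lambda R_k(\widetilde c))\big)\ge\frac kn-\Delta_n .$$

**Theorem 4.** *Let $n\ge2$, $q\ge3$, $\delta>0$ and $1\le\lambda<\sqrt{(3n-1)/(n-1)}$. There is a finitely supported law $P$ on $\mathcal W_2(\mathbb R^q)$ such that, for every choice of the empirical barycenter,*
$$\mathbb P\Big(d(Y,\widetilde m)\le\lambda\max_{i\le n}d(Y_i,\widetilde m)\Big)\le\delta .$$
*The same holds in a finite-dimensional Hilbert quotient depending on $n,\lambda,\delta$.*

Both theorems are proved in the Appendix. Since $(3n-1)/(n-1)>3$, they combine with Sections 2.1 and 2.2 to give the critical factors.

**Corollary 5.** *The critical factor is*

- *$1$ for Hadamard spaces, including $\mathcal W_2(\mathbb R)$;*
- *$\sqrt3$ for each $\mathcal W_2(\mathbb R^q)$ with $q\ge3$, and for the class of Hilbert quotients;*
- *$3$ for the class of all separable metric spaces.*

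### 2.4 Correction of the empirical Fréchet variance

Assume $\mathbb E\,d^2(Y,z)<\infty$ for some $z$, and put
$$V_{\rm in}=\mathbb E\,\frac1n\sum_{i=1}^nd^2(Y_i,\widetilde m),\qquad V_{\rm out}=\mathbb E\,d^2(Y,\widetilde m).$$

**Theorem 6.** *For every $n\ge2$, we have $V_{\rm out}\le\Lambda_nV_{\rm in}$, where*
$$\Lambda_n=\begin{cases}(n+1)/(n-1)&\text{in Hadamard spaces,}\\ (3n-1)/(n-1)&\text{in spaces of nonnegative curvature,}\\ 9&\text{in all metric spaces.}\end{cases}$$
*Each constant is optimal for each $n$. The second is already optimal in $\mathcal W_2(\mathbb R^3)$.*

The proof is in the Appendix.

**Remark 2.** In the example behind Theorem 4, after rescaling, $\mathbb E\,d^2(Y,Y_1)\le2$ while $V_{\rm out}$ approaches $3-1/n$. So the barycenter of $n$ distributions can predict a new one worse than a single observation does, however large $n$ is.

### 2.5 Regression models

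Let $(X_i,Y_i)$, $i\le n$, and $(X,Y)$ be i.i.d. in $\mathbb R^p\times\mathcal Y$, with conditional laws $P_x$. Let $\widetilde m(\cdot)$ be any estimator fitted on all $n$ pairs, for instance global Fréchet regression.

An interpolating estimator makes the residuals $d(Y_i,\widetilde m(X_i))$ vanish. We therefore measure distances from the center at the query point. For $I\subset[n]$, let $R_{k,I}(x)$ be the $k$th smallest of $d(Y_i,\widetilde m(x))$, $i\in I$, or $\infty$ if $k>|I|$.

**Corollary 7.**

1. *Fix a measurable $C\subset\mathbb R^p$ with $\mathbb P(X\in C)>0$. Put $I=\{i:X_i\in C\}$ and $k=\lceil(1-\alpha)(|I|+1)\rceil$. In every space,*
$$\mathbb P\big(Y\in\mathcal B(\widetilde m(X),3R_{k,I}(X))\mid X\in C\big)\ge1-\alpha.$$

2. *Let Assumption 1 hold and $\lambda>\sqrt A$. Let $I$ index the $\ell$ nearest neighbors of $x$, with ties broken by index, and let $k\le\ell$. Then*
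$$\mathbb E\,P_x\big(\mathcal B(\widetilde m(x),\lambda R_{k,I}(x))\big)\ge\frac k\ell-\Delta_\ell-\mathbb E\,\frac1\ell\sum_{i\in I}\sup_{\text{balls }B}|P_{X_i}(B)-P_x(B)|.$$

*Proof.* For part 1, condition on $I$ and on $X\in C$, and apply Proposition 1, which holds for all centers at once. For part 2, condition on $X_1,\dots,X_n$, apply Lemma 4 of the Appendix to $(Y_i)_{i\in I}$, and replace each $P_{X_i}$ by $P_x$. ∎

## 3 Discussion

For quantile functions and graph Laplacians, the split can be dropped at a cost of order $1/n$ in the radius. For distributions on $\mathbb R^3$, the distribution-free cost does not vanish with $n$, but it is much smaller than the triangle inequality suggests.

These are worst-case statements. The laws in Theorem 4 depend on $n$ and involve measures with very many atoms. The remainder $\Delta_n$ is useful only for large samples, whereas Propositions 1 and 2 and Theorem 6 have no remainder.

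Two critical factors remain undetermined. That of $\mathcal W_2(\mathbb R^2)$ lies in $[1,\sqrt3]$; our construction needs a third dimension to avoid crossings. That of the whole class of nonnegatively curved spaces lies between $\sqrt3\approx1.73$ and $\sqrt{2+\sqrt3}\approx1.93$.

## References

- Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.
- Alexander, S., Kapovitch, V. and Petrunin, A. (2024). *Alexandrov Geometry: Foundations*. AMS.
- Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Andoni, A., Naor, A. and Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51.
- Ashlagi, Y., Livni, R., Moran, S. and Waknine, T. (2026). Margin in abstract spaces. Preprint.
- Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.
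- Barber, R. F., Candès, E., Ramdas, A. and Tibshirani, R. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Carlier, G., Delalande, A. and Mérigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Related Fields* 188.
- Escande, P. (2024). On the concentration of the minimizers of empirical risks. *JMLR* 25.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR* 17.
- Lang, U. and Schroeder, V. (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7.
- Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.* 25.
- Lugosi, G. and Matabuena, M. (2024). Uncertainty quantification in metric spaces. arXiv:2405.05110.
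- Lugosi, G. and Matabuena, M. (2025). Conformal and kNN predictive uncertainty quantification algorithms in metric spaces. arXiv:2507.15741.
- Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.
- Ohta, S. (2012). Barycenters in Alexandrov spaces of curvature bounded below. *Adv. Geom.* 12.
- Qiu, R., Yao, F. and Yu, Z. (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.
- Rico, Z. F. and Schötz, C. (2026). Finite-sample bounds for Fréchet means of dependent data in metric spaces with curvature bounded above. arXiv:2610.13362.
- Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zhou, H. and Müller, H.-G. (2025). Conformal inference for random objects. arXiv:2405.00294.
- Zolotov, V. (2018). Markov type constants, flat tori and Wasserstein spaces. *Geom. Dedicata* 195.

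## Appendix A. Theory

### A.1 Inequalities in nonnegative curvature

Fix a point $o$ and geodesics from $o$ to the points under consideration. Put $\langle y,z\rangle_o=d(o,y)\,d(o,z)\cos\theta$, where $\theta$ is the angle between the geodesics to $y$ and $z$.

We use two standard facts about nonnegative curvature. They are hinge comparison (see Alexander et al., 2024) and the inequality of Lang and Schroeder (1997):
$$d^2(y,z)\le d^2(o,y)+d^2(o,z)-2\langle y,z\rangle_o,\tag{3}$$
$$\sum_{i,j}w_iw_j\langle y_i,y_j\rangle_o\ge0\quad\text{whenever all }w_i\ge0.\tag{4}$$
The following consequences are familiar from the theory of barycenters (compare Ohta, 2012).

**Lemma 1.** *Given $y_1,\dots,y_L$, define $\beta\ge0$ by $\beta^2=L^{-2}\sum_{i,j}\langle y_i,y_j\rangle_o$. For every $z$,*
$$\frac1{L^2}\sum_{i,j}d^2(y_i,y_j)\le\frac2L\sum_id^2(o,y_i)-2\beta^2,\tag{5}$$
$$\frac1L\sum_id^2(z,y_i)\le d^2(z,o)+\frac1L\sum_id^2(o,y_i)+2\beta\,d(z,o).\tag{6}$$
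*If $o$ is a Fréchet mean of $y_1,\dots,y_L$, then $\beta=0$.*

*Proof.* Averaging (3) gives (5).

Put $a=L^{-1}\sum_i\langle z,y_i\rangle_o$. By (4), $\beta^2+2\epsilon a+\epsilon^2d^2(z,o)\ge0$ for all $\epsilon\ge0$. Hence $a\ge-\beta\,d(z,o)$, and (3) gives (6).

Finally, let $o$ be a Fréchet mean. Apply (3) to each $y_i$ and the point at fraction $t$ of the geodesic to $y_j$. Minimality gives
$$0\le t^2d^2(o,y_j)-\frac{2t}{L}\sum_i\langle y_j,y_i\rangle_o.$$
Divide by $t$, let $t\downarrow0$ and sum over $j$ to obtain $\beta^2\le0$. ∎

### A.2 Proof of Theorem 3

In a finite simple graph, let $(x,y)$ be a uniformly chosen oriented edge. Given this edge, let $x'$ and $y'$ be independent uniform neighbors of $x$ and $y$, respectively. Then $(x',x,y,y')$ is a stationary random walk.

**Lemma 2.** *Under Assumption 1, every map $\varphi$ from the vertices to $\mathcal Y$ satisfies*
$$\mathbb E\,d^2(\varphi(x'),\varphi(y'))\le A\,\mathbb E\,d^2(\varphi(x),\varphi(y)).$$

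*Proof.* **Case 1: Hilbert quotients.** Choose representatives $u_x$ of $\varphi(x)$. For each edge choose $g_{xy}=g_{yx}^{-1}\in G$ such that $w_{xy}=g_{xy}u_y-u_x$ has norm at most $d(\varphi(x),\varphi(y))+\epsilon$. The linear part $L_{xy}$ of the affine isometry $g_{xy}$ satisfies $L_{xy}w_{yx}=-w_{xy}$.

Comparing the representatives $g_{xx'}u_{x'}$ and $g_{xy}g_{yy'}u_{y'}$ gives
$$d(\varphi(x'),\varphi(y'))\le\|-w_{xx'}+w_{xy}+L_{xy}w_{yy'}\|.$$
Let $\bar w_x$ be the average of $w_{xy}$ over the neighbors $y$ of $x$. The expected square of the right side equals
$$3\,\mathbb E\|w_{xy}\|^2-2\,\mathbb E\|\bar w_x\|^2-2\,\mathbb E\|\bar w_y\|^2-2\,\mathbb E\langle\bar w_x,L_{xy}\bar w_y\rangle .$$
This is at most $3\,\mathbb E\|w_{xy}\|^2$. Let $\epsilon\downarrow0$.

**Case 2: Wasserstein spaces.** By Birkhoff's theorem, the measures $M^{-1}\sum_{j\le M}\delta_{z_j}$ form the quotient of $(\mathbb R^q)^M$ by permutations, with the norm scaled by $M^{-1/2}$. Any finite family in $\mathcal W_2(\mathbb R^q)$ can be approximated by such measures with a common $M$. The claim follows from Case 1.

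**Case 3: nonnegative curvature.** Let $\beta_x$ be the quantity in Lemma 1 for $o=\varphi(x)$ and the images of the neighbors of $x$. Put $e^2=\mathbb E\,d^2(\varphi(x),\varphi(y))$ and $b^2=\mathbb E\beta_x^2$. By (5),
$$\mathbb E\,d^2(\varphi(x'),\varphi(y))\le2e^2-2b^2.$$
Apply (6) with $o=\varphi(y)$ and $z=\varphi(x')$, followed by the Cauchy–Schwarz inequality:
$$\mathbb E\,d^2(\varphi(x'),\varphi(y'))\le3e^2-2b^2+2b\sqrt{2e^2-2b^2}.$$
With $b=e\sin\theta$, the right side is $e^2(2+\cos2\theta+\sqrt2\sin2\theta)\le(2+\sqrt3)e^2$. ∎

Call a finite set $F\subset\mathcal Y$ *$\lambda$-shattered* if for every $S\subset F$ there are $c_S\in\mathcal Y$ and $r_S\ge0$ such that $d(c_S,\cdot)\le r_S$ on $S$ and $d(c_S,\cdot)>\lambda r_S$ on $F\setminus S$.

**Lemma 3.** *Under Assumption 1, with $\lambda>\sqrt A$, no set of $s^2$ points is $\lambda$-shattered.*

*Proof.* Suppose $\{y_1,\dots,y_{s^2}\}$ is $\lambda$-shattered, and note that $s\ge2$. Map $\mathsf I(s^2,s)$ into $\mathcal Y$ by $a\mapsto y_a$ and $S\mapsto c_S$.

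Read from its subset end, the walk is $(S,a,T,b)$, where $S$ and $T$ are each uniformly distributed. Given $S$, the probability that $b\notin S$ is
$$\Big(1-\frac1s\Big)\frac{s^2-s}{s^2-1}=\frac{s-1}{s+1}.$$
Lemma 2 therefore yields
$$\frac{s-1}{s+1}\lambda^2\,\mathbb Er_S^2<\mathbb E\,d^2(c_S,y_b)\le A\,\mathbb Er_S^2.$$
The definition of $s$ gives $\lambda^2(s-1)/(s+1)\ge A$, a contradiction. ∎

**Lemma 4.** *Let Assumption 1 hold, let $\lambda>\sqrt A$, and let $Y_1,\dots,Y_n$ be independent with laws $P_1,\dots,P_n$. Then*
$$\mathbb E\sup_{c,r}\frac1n\sum_{i=1}^n\Big[\mathbb I\{Y_i\in\mathcal B(c,r)\}-P_i(\mathcal B(c,\lambda r))\Big]\le\Delta_n.$$

*Proof.* The supremum is unchanged if $c$ is restricted to a countable dense set and $r$ to the rationals, so it is measurable.

We first show that every set $F$ of at most $2n$ points has a family $\mathcal H$ of subsets with
$$|\mathcal H|\le(2n+1)^{s^2\log_2(2n+1)}$$
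and the following property: for all $c,r$, some $H\in\mathcal H$ satisfies
$$F\cap\mathcal B(c,r)\subset H\subset\mathcal B(c,\lambda r).\tag{7}$$
The argument is that of Alon et al. (2021).

Each pair $(c,r)$ labels a point $1$ inside $\mathcal B(c,r)$ and $0$ outside $\mathcal B(c,\lambda r)$, and leaves other points unlabelled. For a class $\mathcal G$ of such labellings, let $\sigma(\mathcal G)$ count the subsets of $F$ that it shatters. Let $\mathcal G_{y,j}$ be the subclass giving $y$ the label $j$. Then
$$\sigma(\mathcal G)\ge\sigma(\mathcal G_{y,0})+\sigma(\mathcal G_{y,1}).$$
Indeed, sets shattered by either subclass omit $y$. If both shatter a set, then $\mathcal G$ also shatters its union with $\{y\}$.

Given $(c,r)$, start with the full class and visit the points of $F$ in a fixed order. At $y$, guess the label $j$ that maximizes $\sigma(\mathcal G_{y,j})$, taking $j=0$ on a tie. If $(c,r)$ gives $y$ the opposite label, correct the guess and replace $\mathcal G$ by $\mathcal G_{y,1-j}$. Otherwise change nothing.

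The points that end with label $1$ form a set $H$ satisfying (7), and $H$ is determined by the positions of the corrections. Initially $\sigma\le(2n+1)^{s^2}$ by Lemma 3. Each correction at least halves $\sigma$, and $\sigma\ge1$ throughout. So there are at most $s^2\log_2(2n+1)$ corrections, which gives the bound on $|\mathcal H|$.

Now let $Y_i'$ be independent copies of the $Y_i$. By Jensen's inequality, the expectation in the lemma is at most
$$\mathbb E\sup_{c,r}\frac1n\sum_i\big[\mathbb I\{Y_i\in\mathcal B(c,r)\}-\mathbb I\{Y'_i\in\mathcal B(c,\lambda r)\}\big].$$
Swap each pair according to an independent random sign $\xi_i$, which preserves the joint law, and condition on the $2n$ points. By (7) and the maximal inequality for sub-Gaussian variables, the conditional expectation is at most
$$\mathbb E_\xi\max_{H\in\mathcal H}\frac1n\sum_i\xi_i\big[\mathbb I\{Y_i\in H\}-\mathbb I\{Y_i'\in H\}\big]\le\sqrt{\frac{2\ln|\mathcal H|}n}\le\Delta_n.\qquad∎$$

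The ball $\mathcal B(\widetilde c,R_k(\widetilde c))$ contains at least $k$ observations, so Theorem 3 follows from Lemma 4. ∎

### A.3 Proof of Theorem 4

We draw the graph of Example 4 in $\mathbb R^3$ and fill its edges with atoms. An observation is this cloud with one atom removed. We show that a barycenter must match all the observations through the vertex that represents the sample.

#### A.3.1 Construction

Fix $N>n$. Place the vertices of $\mathsf I(N,n)$ at distinct points $(j,j^2,j^3)\in\mathbb R^3\subset\mathbb R^q$, with $j\in\mathbb N$, and draw the edges as segments. No four vertices are coplanar. Hence two edges meet only at a common endpoint, and then at a positive angle.

Let $\Gamma$ be the union of the edges, and let $\rho$ be the path metric obtained by rescaling each edge to length $1$. There is $\kappa>0$ such that
$$|u-v|\ge\kappa\,\rho(u,v)\qquad(u,v\in\Gamma).\tag{8}$$

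The squared Euclidean length $\ell_e^2$ of an edge $e$ is an integer. For $K\in\mathbb N$, divide $e$ into $K\ell_e^2$ equal pieces. The squared lengths of these pieces sum to $1/K$.

Let $V$ be the set of all division points, including the vertices, and let $M=|V|-1$. For $a\in[N]$, let $\nu_a$ be uniform on $V\setminus\{a\}$. We use the rescaled distance $D=\sqrt{KM}\,d$. All limits below are as $K\to\infty$ with $\Gamma$ fixed.

**Lemma 5.** *Let $S\subset[N]$ have $n$ elements and let $b\in[N]\setminus S$. Uniformly over the barycenters $\mu$ of $(\nu_a)_{a\in S}$,*
$$D^2(\mu,\nu_a)\to1-\frac1n\quad(a\in S),\qquad \liminf D^2(\mu,\nu_b)\ge3-\frac1n .$$

*Proof.* It suffices to consider an arbitrary sequence of barycenters with $K\to\infty$, and to prove the claims along a subsequence.

**Step 1: a coupling through $S$.** Let $Z^0$ be uniform on $V$ with the vertex $S$ removed. For $a\in S$, define $Z^0_a$ by moving $Z^0$ one division point toward $S$ if it lies on the edge $(a,S)$, and leaving it fixed otherwise.

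Then $Z^0_a\sim\nu_a$ and $KM\,\mathbb E|Z^0_a-Z^0|^2=1$. The moves for different $a$ occur on disjoint events, so
$$KM\,\mathbb E|Z^0_a-Z^0_{a'}|^2=2\qquad(a\ne a').\tag{9}$$
Any two elements of $[N]$ lie in a common $n$-subset, so $D^2(\nu_i,\nu_j)\le2$ for all $i,j$.

**Step 2: the coupling defined by a barycenter.** Glue optimal couplings to obtain $U\sim\mu$ and $Z_i\sim\nu_i$, for $i\in S\cup\{b\}$, with every pair $(U,Z_i)$ optimal. Put $\bar Z=n^{-1}\sum_{a\in S}Z_a$. Then $U=\bar Z$ almost surely, since otherwise the law of $\bar Z$ would have a smaller Fréchet objective than $\mu$.

Write
$$c_{ij}=KM\,\mathbb E|Z_i-Z_j|^2,\qquad w=\frac1{2n^2}\sum_{a,a'\in S}c_{aa'}.$$
The Euclidean variance identity gives
$$D^2(\mu,\nu_i)=\frac1n\sum_{a\in S}c_{ai}-w\qquad(i\in S\cup\{b\}).\tag{10}$$
Averaging over $i\in S$ shows that $w$ is the minimum of $n^{-1}\sum_{a\in S}D^2(\cdot,\nu_a)$. Comparing with the law of $n^{-1}\sum_aZ_a^0$ and using (9), we get
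$$w\le1-1/n.\tag{11}$$

Thus the $c_{aa'}$ are bounded. So are the $c_{ab}$, because $\sqrt{c_{ab}}\le2D(\mu,\nu_a)+\sqrt2$. Pass to a subsequence along which $c_{ij}\to c^*_{ij}$ for all $i,j$.

**Step 3: from couplings to flows.** Orient each edge $(a,T)$ from the element $a$ to the subset $T$, and let $\mathbf e_{aT}$ be its basis vector. Define the linear map $\partial$ by $\partial\mathbf e_{aT}=\mathbf 1_T-\mathbf 1_a$. Let $\Phi$ be the map on $\Gamma$ that equals $\mathbf 1_x$ at each vertex $x$ and is affine on edges.

For $u,v\in\Gamma$, choose a shortest path from $u$ to $v$. Let $\gamma(u,v)$ be the vector of its signed $\rho$-lengths on the edges. Then
$$\|\gamma(u,v)\|_1\le\rho(u,v),\qquad \partial\gamma(u,v)=\Phi(v)-\Phi(u).$$

Set $f^K_{ij}=M\,\mathbb E\,\gamma(Z_j,Z_i)$. These flows have three properties.

*Boundary.* Since $M\,\mathbb E\,\Phi(Z_i)=\sum_{v\in V}\Phi(v)-\mathbf 1_i$, we have $\partial f^K_{ij}=\mathbf 1_j-\mathbf 1_i$.

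*Cost.* Put $\eta=1/(K\kappa^2)$, and let $V_0$ be the set of points of $V$ within $\rho$-distance $\eta$ of a vertex. Its cardinality is bounded in $K$. For $u,v\in V$,
$$\rho(u,v)\le K|u-v|^2+\eta\,\mathbb I\{u\in V_0\}.$$
There are three cases.

- If $u,v$ are $j$ pieces apart on an edge $e$, then $\rho(u,v)=j/(K\ell_e^2)$ and $K|u-v|^2=j^2/(K\ell_e^2)$.
- If $\rho(u,v)\ge\eta$, the inequality follows from (8).
- Otherwise the shortest path has length less than $\eta$ and passes through a vertex, so $u\in V_0$.

Each atom has mass $1/M$, so $\|f^K_{ij}\|_1\le c_{ij}+\eta|V_0|=c_{ij}+O(1/K)$.

*Additivity.* Every cycle of $\Gamma$ has length at least $4$. A shorter closed walk is contractible, and its signed lengths vanish. Therefore
$$\gamma(Z_l,Z_i)=\gamma(Z_l,Z_j)+\gamma(Z_j,Z_i)$$
whenever the three points are within $\rho$-distance $1$ of each other. By (8) and Markov's inequality,
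$$M\,\mathbb P(\rho(Z_i,Z_j)>1)\le\frac{c_{ij}}{K\kappa^2}.$$
As $\gamma$ is bounded, $f^K_{il}=f^K_{ij}+f^K_{jl}+O(1/K)$.

The flows are bounded in a fixed finite-dimensional space. Along a further subsequence they converge to flows satisfying
$$\partial f_{ij}=\mathbf 1_j-\mathbf 1_i,\qquad\|f_{ij}\|_1\le c^*_{ij},\qquad f_{il}=f_{ij}+f_{jl}.\tag{12}$$

**Step 4: the flows within the sample pass through $S$.** Let $a\ne a'$ belong to $S$. By the boundary condition, $f_{aa'}$ has mass at least $1$ on the edges at $a$ and at least $1$ on the edges at $a'$. These edge sets are disjoint, so $c^*_{aa'}\ge2$.

By (11), the average of $c^*_{aa'}$ over distinct pairs is at most $2$. Hence every $c^*_{aa'}$ equals $2$. It follows that $w\to1-1/n$, and (10) gives the first claim of the lemma.

It also follows that $f_{aa'}$ vanishes on edges incident to neither $a$ nor $a'$. Consider an edge $(a,T)$ with $T\ne S$, and choose $a''\in S\setminus T$. Conservation at $T$ gives $f_{aa''}(a,T)=0$. Moreover, $f_{aa'}-f_{aa''}=f_{a''a'}$ vanishes on the edges at $a$. So $f_{aa'}(a,T)=0$. The boundary condition now forces
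$$f_{aa'}=\mathbf e_{aS}-\mathbf e_{a'S}.\tag{13}$$

**Step 5: the new observation.** By (12) and (13), $f_{ab}=\mathbf e_{aS}+g$, where $g$ does not depend on $a\in S$ and $\partial g=\mathbf 1_b-\mathbf 1_S$.

Put $x_a=-g(a,S)$. The boundary condition gives
$$\sum_{a\in S}x_a=1,\qquad\sum_{T\ni a,\ T\ne S}g(a,T)=x_a\quad(a\in S),\qquad\sum_{T\ni b}g(b,T)=-1.$$
Thus $g$ has mass at least $2$ on edges not incident to the vertex $S$. Adding the edges at that vertex,
$$\frac1n\sum_{a\in S}c^*_{ab}\ \ge\ \frac1n\sum_{a\in S}\|\mathbf e_{aS}+g\|_1\ \ge\ 2+\frac1n\sum_{a\in S}\big(|1-x_a|+(n-1)|x_a|\big)\ \ge\ 4-\frac2n.$$
By (10), $\lim D^2(\mu,\nu_b)\ge4-2/n-(1-1/n)=3-1/n$. ∎

#### A.3.2 Conclusion

Choose $N>n$ with $\binom{n+1}2/N\le\delta$, and let $P$ be uniform on $\{\nu_a:a\in[N]\}$. There are finitely many pairs $(S,b)$, and $\lambda^2(1-1/n)<3-1/n$. For large $K$, Lemma 5 therefore gives
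$$d(Y,\widetilde m)>\lambda\max_{i\le n}d(Y_i,\widetilde m)$$
whenever the $n+1$ observations are distinct. This event has probability at least $1-\delta$.

For the last assertion, work in the quotient of $(\mathbb R^3)^M$ by permutations. In Step 2, take the optimal couplings to be matchings of the $M$ atoms. The laws of $\bar Z$ and $n^{-1}\sum_aZ^0_a$ then belong to this quotient, and the rest of the proof is unchanged. ∎

### A.4 Proof of Theorem 6

By permutation invariance, $V_{\rm in}=\mathbb E\,d^2(Y_i,\widetilde m)$ for each $i\le n$.

**Case 1: general spaces.** The variables $d(Y,Y_1)$ and $d(Y_2,Y_1)$ have the same law, and the latter has $L^2$ norm at most $2\sqrt{V_{\rm in}}$. The triangle inequality through $Y_1$ gives $\sqrt{V_{\rm out}}\le3\sqrt{V_{\rm in}}$. In Example 4, $V_{\rm in}\to1$ and $V_{\rm out}\to9$ as $N\to\infty$.

**Case 2: Hadamard spaces.** Use the notation of Proposition 2. Taking expectations in the second inequality of (1) gives
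$$nV_{\rm in}+V_{\rm out}\ge(n+1)\,\mathbb E(u^2+h^2).$$
By (2),
$$u^2+h^2\ge(t-h)^2+h^2\ge\frac{n^2+1}{(n+1)^2}\,t^2.$$
Since $\mathbb Et^2=V_{\rm out}$, we obtain $V_{\rm in}\ge\frac{n-1}{n+1}V_{\rm out}$. Equality holds for every law with finite variance on $\mathbb R$.

**Case 3: nonnegative curvature.** Keep $Y_1$ and redraw the other $n-1$ observations repeatedly. This gives means $\widetilde m_1=\widetilde m,\widetilde m_2,\dots$ that are conditionally i.i.d. given $Y_1$. Apply (5) to the first $L$ of them with $o=Y_1$, take expectations and let $L\to\infty$:
$$\mathbb E\,d^2(\widetilde m_1,\widetilde m_2)\le2V_{\rm in}.$$

Next apply (6) to the second sample, with $o=\widetilde m_2$, $z=\widetilde m_1$ and $\beta=0$. One point of that sample is $Y_1$, and the others are independent of $\widetilde m_1$. Therefore
$$\frac1nV_{\rm in}+\frac{n-1}nV_{\rm out}\le\mathbb E\,d^2(\widetilde m_1,\widetilde m_2)+V_{\rm in}\le3V_{\rm in},$$
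which is the stated bound.

For optimality, take the law of Section A.3 and measure errors in the distance $D$. Put $\pi_N=\binom{n+1}2/N$. The empirical Fréchet variance never exceeds $2$, since $D^2(\nu_i,\nu_j)\le2$. Lemma 5 then gives
$$\limsup_{K\to\infty}V_{\rm in}\le1-\frac1n+2\pi_N,\qquad\liminf_{K\to\infty}V_{\rm out}\ge(1-\pi_N)\Big(3-\frac1n\Big).$$
Letting $N\to\infty$ shows that $(3n-1)/(n-1)$ cannot be improved. ∎
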